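# The Exact Order of Regret in the Multisecretary Problem for Every Valuation Distribution, with an Extension to Online Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the optimal regret of the multisecretary problem for every valuation distribution on $[0,1]$. The largest regret over all budgets and all horizons up to $n$ equals an explicit functional of the distribution, up to universal multiplicative and additive constants. Because no logarithm is lost, the formula yields a necessary and sufficient condition for bounded regret. Every distribution with an absolutely continuous part has regret $\Omega(\log n)$, but some atomless distributions, such as Cantor's, have bounded regret. I then show that, up to a constant factor, an online linear program with finitely many products and arbitrary valuations is no harder than the hardest multisecretary problem built from one of its products. Finally, I show that a single unknown parameter can raise the regret from $O(1)$ to $\Omega(\log n/\log\log n)$.

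*Keywords:* multisecretary problem; online linear program; network revenue management; bounded regret; online learning

## 1 Introduction

The multisecretary problem descends from a stopping puzzle of Cayley (1875). There are $n$ applicants for $k$ posts. Their valuations are drawn independently from a distribution $\mu$, and you must accept or reject each applicant before meeting the next. Your *regret* is the amount by which the best $k$ applicants outperform the $k$ you hire.

The expected regret has been worked out for one family of distributions at a time. It is bounded when $\mu$ has finite support, and it grows like $\log n$ when $\mu$ is uniform. It grows like $\log^2 n$ when the uniform distribution has a gap, and like a power of $n$ when the density vanishes polynomially. These cases leave two basic questions open. How does the regret depend on $\mu$ in general? And for which $\mu$ is it bounded?

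In Section 3, I answer both. The answers rest on the integral

$$
\mathcal E(y)=\int_0^y\int_y^1\frac{dv'\,dv}{(v'-v)\,\mu(v,v']},
$$

which measures how hard it is to hire at shadow price $y$. The regret is bounded over all horizons and budgets if and only if $\mu[0,y)\,\mu(y,1]\,\mathcal E(y)$ is bounded on the support of $\mu$. When the regret is unbounded, a truncated version of the integral gives its exact order. Neither result places any assumption on $\mu$.

In Section 4, I turn to online linear programs. I prove that the one-dimensional formula bounds the regret of every network with finitely many products, with no nondegeneracy condition. I also revisit Bray's (2024) finding that learning the distribution does not change the order of the regret. Without his regularity conditions, it can.

## 2 Related Works

### 2.1 Primary Antecedents

Arlotto and Gurvich (2019) proved that finitely supported valuations give uniformly bounded regret, and they asked about continuous valuations. Lueker (1998) and Bray (2024) proved a $\Theta(\log n)$ rate for regular densities. Bray extended this rate to the online linear program of Li and Ye (2022), with and without learning. For networks with finitely many customer types, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) proved bounded regret.

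### 2.2 Recent Developments

Besbes, Kanoria, and Kumar (2022) are the closest predecessor. They asked which features of the distribution drive the regret. For each of a family of classes of clustered distributions, they found the worst regret in the class up to polylogarithmic factors. Jiang, Ma, and Zhang (2022) proved an $O(\log^2 n)$ bound for networks whose valuation densities are bounded below on intervals, and Zhang (2026a) showed that this rate is already tight for one resource.

Chen and Wang (2025) and Zhang (2026b) treat continuous resource consumption under mass-accumulation conditions, again up to logarithmic factors. Li, Wang, and Zhang (2024) obtain bounded regret for an unknown distribution with finite support. To my knowledge, no earlier result gives the order of the regret for an arbitrary distribution or decides when it is bounded.

I borrow several ideas. Re-solving makes the inventory per remaining period a martingale, as in Jasin and Kumar (2012) and Bray (2024). My policies begin with a waiting phase, which generalizes the conservativeness near gaps of Besbes et al. and the boundary attraction of Jiang et al. The latter also use Lipschitz stability of linear programs. My lower bound chains together many copies of Kleinberg's three-point example, reported by Arlotto and Gurvich.

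The contributions are:

- a formula for the regret of every distribution, sharp up to universal constants (Theorem 1);
- a characterization of bounded regret (Corollary 1);
- a reduction from network revenue management to the multisecretary problem (Theorem 2);
- a separation between known and unknown distributions (Theorem 3).

## 3 Multisecretary Problem

### 3.1 Setup

Periods count down from $n$ to $1$. In period $t$ you have $k_t$ open posts, observe a valuation $u_t\sim\mu$ in $[0,1]$, and choose $x_t\in\{0,1\}$. You know $\mu$. Since valuations are nonnegative, it suffices to consider policies that fill every post. Let $R(n,k)$ be the least expected regret, and let

$$
R_n(\mu)=\max_{0\le k\le t\le n}R(t,k).
$$

Let $Q(v)=\mu(v,1]$, let $\kappa$ be the image under $Q$ of Lebesgue measure on $[0,1]$, and let $G(q)=\kappa(q,\infty)$. We can write $u_t=G(U_t)$, where the *rank* $U_t$ is uniform on $(0,1)$. Then $u_t>v$ exactly when $U_t<Q(v)$. A policy may observe ranks, since it can generate them by randomizing. To *hire at rate $q$* is to hire if and only if $U_t<q$.

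Let $N(q)$ count applicants with rank less than $q$. Let $X(q)$ count hires with rank greater than $q$, and let $Y(q)$ count rejections with rank less than $q$. Then $X(q)-Y(q)=k-N(q)$. The offline and online values are $\int\min(k,N)\,d\kappa$ and $\int(k-X)\,d\kappa$, so

$$
\text{regret}=\int\min\{X(q),Y(q)\}\,\kappa(dq).\tag{1}
$$

The period-$t$ *loss at price $y$* is $\ell_t(y)=(u_t-y)^+-x_t(u_t-y)$. For all $y\in[0,1]$ simultaneously,

$$
\sum_t\ell_t(y)=\int_0^yX(Q(v))\,dv+\int_y^1Y(Q(v))\,dv\ \ge\ \text{regret}.\tag{2}
$$

Hiring at rate $q$ has expected loss

$$
D_y(q)=\int_0^y(q-Q(v))^+dv+\int_y^1(Q(v)-q)^+dv.
$$

I use this formula for all real $q$. It is convex in $y$, and it is convex and 1-Lipschitz in $q$, with right derivative $y-G(q)$. For $\beta\in(0,1)$, we have $D_{G(\beta)}(\beta)=0$.

Finally, for $\beta\in(0,1)$ put $\sigma^2=\beta(1-\beta)$ and $w=\sigma/\sqrt n$, and define

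$$
S_n(y,\beta)=\int_0^y\int_y^1\frac{\sigma^2\,dv'\,dv}{(v'-v)\big(\mu(v,v']+w\big)},
$$

$$
\Psi_n(\beta)=\min_{y\in[0,1]}\big\{nD_y(\beta)+S_n(y,\beta)\big\},\qquad \Psi_n=\sup_{\beta}\Psi_n(\beta).
$$

Both terms in the minimum are continuous in $y$ and nondecreasing in $n$. Note also that $\int_0^y\int_y^1dv'dv/(v'-v)\le\log2$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every distribution $\mu$ on $[0,1]$ and every $n$,*

$$
c\,(1+\Psi_n)\ \le\ 1+R_n(\mu)\ \le\ C\,(1+\Psi_n).
$$

In the statements and proofs of this section, $\lesssim$ and $\asymp$ hide universal constants, except in Corollary 2 and the examples. The theorem combines two propositions.

**Proposition 1.** *$R(n,k)\lesssim1+\Psi_n$ for all $k\le n$.*

**Proposition 2.** *$\Psi_n(\beta)\lesssim1+R_n(\mu)$ for all $\beta\in(0,1)$.*

The appendix derives the following consequences. I use the convention $0\cdot\infty=0$.

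**Corollary 1.** *The regret is bounded over all horizons and budgets if and only if the supremum on the right below is finite. In fact,*

$$
1+\sup_nR_n(\mu)\ \asymp\ 1+\sup_{y\in\operatorname{supp}\mu}\mu[0,y)\,\mu(y,1]\,\mathcal E(y).
$$

**Corollary 2.** *(a) If $\mu$ has a nonzero absolutely continuous part, then $R_n(\mu)=\Omega(\log n)$.*

*(b) Suppose $\mu[y-s,y+s]\ge cs^\alpha$ for all $y\in\operatorname{supp}\mu$ and $s\le1$. Then $R_n(\mu)=O(1)$ if $\alpha<1$, and $R_n(\mu)=O(\log^2n)$ if $\alpha=1$.*

The Cantor distribution satisfies (b) with $\alpha=\log2/\log3$. So a continuous distribution can have bounded regret, but only if it is singular.

The next examples check the formula against the literature.

**Example 1.** If $\mu$ has finite support and smallest mass $p$, then $\mathcal E\le1/p$ on the support. This recovers the bound of Arlotto and Gurvich.

**Example 2.** Let $\mu$ have density proportional to $|u-1/2|^{\alpha-1}$, with $\alpha\ge1$. Then $\Psi_n$ has the order of $\int_0^1ds/(s^\alpha+n^{-1/2})$. This is $\log n$ for $\alpha=1$ and $n^{1/2-1/(2\alpha)}$ for $\alpha>1$.

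**Example 3.** Let $\mu$ be uniform on $[0,1/4]\cup[3/4,1]$ and let $\beta=1/2$. A price at distance $h$ outside the gap has $nD_y(\beta)\asymp nh^2$. The levels inside the gap add order $\int_h^{1/4}\log(1/s)\,ds/(s+n^{-1/2})$ to $S_n$, and prices inside the gap do no better than $h=0$. With Corollary 2(b), this gives $\Theta(\log^2n)$.

### 3.2 Upper Bound

Suppose you follow a planned sequence of hiring rates and spread each deviation from the plan over the remaining periods. Your actual rate then fluctuates by about $\sigma/\sqrt t$ around the planned one. So the plan should sit where fluctuations are cheap. With $Z$ standard normal, define

$$
M_y(\varepsilon)=\min_{o\in\mathbb R}\ \mathrm E\,D_y(o+\varepsilon Z),\qquad y\in(0,1).
$$

The minimizer $o_y(\varepsilon)$ is the unique solution of $\mathrm E\,G(o+\varepsilon Z)=y$. The appendix proves the following.

**Lemma 1.** *The integral $S_n$ pays for the best plan: $\sum_{t=1}^nM_y(K\sigma/\sqrt t)\lesssim K^2S_n(y,\beta)$ for all $K\ge1$.*

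The lemma also covers other noise. If $\Pr(|e|\ge a)\le C\exp(-a^2/\varepsilon^2)$ for all $a\ge0$, then

$$
\mathrm E\,D_y(o_y(\varepsilon)+e)\lesssim C\,M_y(\varepsilon).\tag{3}
$$

This holds because $D_y(o+a)+D_y(o-a)$ is nondecreasing in $a\ge0$, and $e^{-a^2}\lesssim\Pr(|Z|\ge a)$.

I also use Freedman's (1975) inequality. A martingale with increments bounded by $b$ and total conditional variance at most $V$ strays by $a$ from its start with probability at most $2\exp(-a^2/(2V+ab))$.

*Proof of Proposition 1.* Replacing $u$ by $1-u$ and hires by rejections, we may assume $\beta=k/n\le1/2$. We may assume $k\ge16$, since the regret is at most $k$.

For each integer $j$ with $|j-k|\le\lceil k/8\rceil$, choose $y_j\in(0,1)$ with

$$
nD_{y_j}(j/n)+S_n(y_j,j/n)\le1+\Psi_n .
$$

Let $\varepsilon_t=K\sqrt{\beta/t}$, for a large universal $K$. Let $o_t^j$ be the point of $[j/n-\beta/8,\ j/n+\beta/8]$ nearest to $o_{y_j}(\varepsilon_t)$, and let $O_t^j=\sum_{s\le t}o_s^j$. The smallest $j$ has $O_n^j\le k$ and the largest has $O_n^j\ge k$. So we can fix $j$ with $O_n^j\le k\le O_n^{j+1}$.

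> **Algorithm 1**
> 1. *Wait.* While $O_t^j<k_t<O_t^{j+1}$, hire at rate $j/n$.
> 2. *Commit.* Let $i\in\{j,j+1\}$ index a plan that $k_t$ has reached or crossed.
> 3. *Track.* Put $e_t=(k_t-O_t^i)/t$. While $t>16/\beta$ and $|e_t|\le\beta/8$, hire at rate $o_t^i+e_t$.
> 4. *Finish.* With $T$ periods left, fill the remaining posts arbitrarily.

Both plans end at zero, so the wait ends, and it ends with $|k_t-O_t^i|\le1$. During steps 1 and 3, the hiring rate and $k_t/t$ lie in $[\beta/2,3\beta/2]$, so the policy is feasible. I apply (2) at the random price $y=y_i$.

The waiting loss is at most the sum of the losses at $y_j$ and $y_{j+1}$. Its expectation is at most $nD_{y_j}(j/n)+nD_{y_{j+1}}(j/n)\lesssim1+\Psi_n$.

Now condition on the history at commitment. While tracking,

$$
e_{t-1}=e_t+\frac{o_t^i+e_t-x_t}{t-1},
$$

so $e_t$ is a martingale. Down to period $t$, its starting value and its increments are at most $1/t$ in size, and its total conditional variance is $O(\beta/t)$. Freedman's inequality gives $\Pr(T\ge t)\le2e^{-c\beta t}$ for $t>16/\beta$, so $\mathrm E(\beta T)\lesssim1$. It also shows that $e_t$, set to zero outside step 3, satisfies the hypothesis of (3) with $\varepsilon=\varepsilon_t$.

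When $|e_t|\le\beta/8$, the rate $o_t^i+e_t$ lies between $i/n$ and $o_y(\varepsilon_t)+e_t$. By convexity, (3), and Lemma 1, the expected tracking loss is

$$
\lesssim nD_y(i/n)+\sum_tM_y(\varepsilon_t)\lesssim1+\Psi_n .
$$

The finishing loss is at most $k_T+\sum_{t\le T}(u_t-y)^+$. Here $k_T\lesssim1+\beta T$, and $\mathrm E(u_t-y)^+=D_y(0)\le D_y(i/n)+i/n$. So this loss also has expectation $O(1+\Psi_n)$. ∎

### 3.3 Lower Bound

Fix $\beta$ and write $\rho=1+R_n(\mu)$. Note that $\sigma^2/w=nw$. The proof has three steps. The first finds a price $y$ that is cheap to reach from $\beta$ and not too close to a large gap. The second finds a policy whose loss at that fixed price is $O(\rho)$. The third bounds $S_n(y,\beta)$ in terms of this loss.

I use a standard consequence of Stirling's formula. If a binomial variable has variance $V\ge C$ and $0\le a\le V/C$, then

$$
\Pr(\text{it is at least }a\text{ above its mean})\ge c\,e^{-Ca^2/V},\tag{4}
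$$

and the same holds below the mean. Let $\eta$ be a small universal constant. Every rank $q$ within $3\eta\sigma^2$ of $\beta$ has $q(1-q)\asymp\sigma^2$.

**Lemma 2.** *Two nearby ranks cannot both be cheap. Let $t\le n$, $|b-\beta|\le\eta\sigma^2$, and $\sigma/\sqrt t\le x\le\eta\sigma^2$. There is a continuous $\varphi\ge0$ with $\int\varphi\,d\kappa\le2\rho$ such that*

$$
\varphi(q')+e^{C_0tx^2/\sigma^2}\varphi(q)\ge c_0t|q'-q|\qquad\text{for all }q,q'\in[b-x,b+x].
$$

*Proof.* Run the optimal policy for $t$ applicants and $k=\lceil t(b+x)\rceil$ posts, and let $\varphi_1(q)=\mathrm E\min\{X(q),Y(q)\}$. This function is Lipschitz, and $\int\varphi_1d\kappa\le\rho$ by (1).

Let $N^0,X^0,Y^0$ be the counts among the first $\lfloor t/2\rfloor$ applicants. Let $F$ be the event that $N^0(b-x)$ and $N^0(b+x)$ are within $4\sigma\sqrt t$ of their means. Since $\sigma\sqrt t\ge1/\eta$, Chebyshev's inequality shows that $F$ has probability at least $1/2$, even conditional on the rank of any one applicant.

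Condition on a first half in $F$, and apply (4) to the second half:

- With probability at least $c$, we have $N(b+x)\le k$. Then $\min\{X(q'),Y(q')\}=Y(q')\ge Y^0(q')$.
- With probability at least $ce^{-C_0tx^2/\sigma^2}$, we have $N(b-x)\ge k$. Then $\min\{X(q),Y(q)\}=X(q)\ge X^0(q)$.

If $q<q'$, each first-half applicant with rank in $(q,q')$ counts toward $X^0(q)$ or $Y^0(q')$. Hence $\mathrm E\big[\mathbf 1_F\,(X^0(q)+Y^0(q'))\big]\gtrsim t(q'-q)$, and $\varphi_1$ satisfies the inequality. The budget $\lfloor t(b-x)\rfloor$ gives a function $\varphi_2$ that handles $q>q'$ in the same way. Take $\varphi=\varphi_1+\varphi_2$. ∎

**Lemma 3.** *A safe price is within reach. For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $nw\ge C_\gamma$, some $b$ with $|b-\beta|\le\eta\sigma^2$ satisfies*

$$
nD_{G(b)}(\beta)\le C_\gamma\rho\qquad\text{and}\qquad\kappa[b-x,b+x]\le\frac{C_\gamma\rho}{nw}\,e^{\gamma x^2/w^2}\quad\text{for all }x\ge0.
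$$

*Proof.* Constants in this proof may depend on $\gamma$. Take $C_0\ge1$, let $t=\lfloor\gamma n/(25C_0)\rfloor$, and let $w'=\sigma/\sqrt t$. Since $nw$ is large, $w'\asymp w$ and $w'\le\eta\sigma^2$.

Call an interval $I$ *concentrated* if $n\int_I|q-q^*|\,\kappa(dq)\le C_1\rho$ for some $q^*$, where $C_1$ is a large constant. Apply Lemma 2 with radius $w'$, and let $q^*$ minimize $\varphi$ on the interval. Then $\varphi(q)\gtrsim t|q-q^*|$ there. So every interval of radius $w'$ centered within $\eta\sigma^2$ of $\beta$ has $n\int_I|q-q^*|\,\kappa(dq)\lesssim\rho$ for some $q^*\in I$.

Next let $I_x=[\beta-x,\beta+x]$, with $w'\le x\le\eta\sigma^2$. I claim that either $I_x$ is concentrated or

$$
\kappa(I_x)\lesssim\frac{\rho}{nw}\,e^{\gamma x^2/(25w^2)}.\tag{5}
$$

Take $\varphi$ from Lemma 2 for $I_x$, and let $q_1$ minimize it on $I_x$, so that $\varphi(q_1)\kappa(I_x)\le2\rho$. If $e^{C_0tx^2/\sigma^2}\varphi(q_1)>c_0tw'/2$, then (5) follows. Otherwise $\varphi(q)\ge c_0t|q-q_1|/2$ for all $q\in I_x$ with $|q-q_1|\ge w'$. The previous paragraph handles $[q_1-w',q_1+w']$ with some point $q^*$ of that interval, and outside it $|q-q^*|\le2|q-q_1|$. So $I_x$ is concentrated, which proves the claim.

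Now define

$$
H^\pm(x)=n\int_{0<\pm(q-\beta)<x}|q-\beta|\,\kappa(dq).
$$

If $I_x$ is concentrated, then $\min\{H^+(x),H^-(x)\}\le C_1\rho$. This holds at $x=w'$. By left continuity, there is a largest $d\in[w',\eta\sigma^2]$ at which it holds. Say $H^+(d)\le C_1\rho$, the other case being symmetric, and put $b=\beta+d/2$. Then $nD_{G(b)}(\beta)\le H^+(d)\lesssim\rho$. The second conclusion has three cases.

- If $x\le d/4$, then $\kappa[b-x,b+x]\le4H^+(d)/(nd)\lesssim\rho/(nw)$.
- If $d/4<x\le\eta\sigma^2/5$, then $[b-x,b+x]\subset I_{5x}$. Since $5x>d$, this interval is not concentrated, so (5) applies.
- If $x>\eta\sigma^2/5$, then $e^{\gamma x^2/w^2}\ge e^{\gamma\eta^2(nw)^2/25}\gtrsim nw$, while $\kappa$ has total mass one. ∎

The next lemma says that the reserves needed against several different surges of good applicants add up.

**Lemma 4.** *There is a universal $A\ge2$ with the following property. Let $|q-\beta|\le2\eta\sigma^2$. For $i$ in a finite set of positive integers, let $4w\sqrt i\le d_i\le\eta\sigma^2$. Suppose a policy for $n$ applicants and any budget has*

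$$
\mathrm E\,Y(q-d_i)\le A^{-i}\sigma^2/d_i\quad\text{for every }i.
$$

*Then $\mathrm E\,X(q)\gtrsim\sum_i\sigma^2/d_i$.*

*Proof.* Let $L=\sum_i\sigma^2/d_i$, and discard the indices with $d_i<4L/n$. These have $\sqrt i<L/(nw)$, so together they contribute at most $\frac{\sigma^2}{4w}\cdot\frac{2L}{nw}=L/2$.

For the remaining indices, put $t_i=\lceil\sigma^2/d_i^2\rceil\le2\sigma^2/d_i^2$. Then $T=\sum t_i\le n/2$ and $L'=\sum d_it_i\ge L/2$. Divide the last $T$ periods into consecutive stages of lengths $t_i$, in increasing order of $i$.

Let $F_i$ be the event that stage $i$ brings at least $(q+2d_i)t_i$ applicants with rank less than $q-d_i$. This exceeds the mean by a bounded number of standard deviations, and the variance is $\gtrsim\eta^{-2}$. So (4) gives $\Pr(F_i)\ge p$ for a universal $p>0$. Set $A=3/p$.

Let $E_i$ be the event that the policy rejects at least $d_it_i$ applicants with rank less than $q-d_i$ in stage $i$. Markov's inequality gives $\Pr(E_i)\le A^{-i}$.

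Let $F=\bigcap F_i$. If $F$ occurs and no $E_i$ occurs, the policy makes more than $qT+L'$ hires in the last $T$ periods. Moreover, $k_T$ is independent of $F$, and $E_i$ is independent of the arrivals after stage $i$. Therefore

$$
\Pr(k_T\le qT+L')\le\sum_i\Pr(E_i\mid F)\le\sum_ip^{-i}\Pr(E_i)\le\tfrac12 .
$$

Independently of $k_T$, there is probability at least $c$ that at most $qT$ of the last $T$ applicants have rank less than $q$. When this happens and $k_T>qT+L'$, we have $X(q)\ge L'$. ∎

*Proof of Proposition 2.* Fix a small universal $\gamma\le1/16$. If $nw<C_\gamma$, then $\Psi_n(\beta)\le S_n(G(\beta),\beta)\le nw\lesssim1$. Otherwise take $b$ from Lemma 3, and put $y=G(b)$ and $h=C_\gamma\rho/(nw)$.

Run the optimal policy for $n$ applicants and $k=\lfloor nb\rfloor$ posts. Define the nonincreasing functions

$$
f(s)=\mathrm E\,X(Q(y-s))\quad(0<s\le y),\qquad g(r)=\mathrm E\,Y(Q(y+r))\quad(0<r\le1-y),
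$$

and set them to zero for larger arguments. I first show that

$$
\int f+\int g\lesssim\rho.\tag{6}
$$

By (1), the left side equals

$$
R(n,k)+\int_0^y\mathrm E\big(k-N(Q(v))\big)^+dv+\int_y^1\mathrm E\big(N(Q(v))-k\big)^+dv .
$$

We have $Q(v)>b$ for $v<y$ and $Q(v)\le b$ for $v>y$. Freedman's inequality bounds each integrand by $C+Cnw\exp(-c(Q(v)-b)^2/w^2)$ when $|Q(v)-b|\le\sigma^2/2$. At distance $\sigma^2/2$ this bound is $O(1)$, and the integrands decrease farther out, so the bound holds everywhere. Since $\gamma$ is small, Lemma 3 shows that it integrates to $O(1+nwh)=O(\rho)$. This proves (6).

Let $\delta(s,r)=\mu(y-s,y+r]$. The function $Q$ maps $[y-s,y+r]$ into $[b-\delta,b+\delta]$, so Lemma 3 gives

$$
s+r\le h\exp\big(\gamma\,\delta(s,r)^2/w^2\big).\tag{7}
$$

Now

$$
S_n(y,\beta)=\iint\frac{\sigma^2\,ds\,dr}{(s+r)(\delta(s,r)+w)}.
$$

I bound the part with $r\ge s$. The other part is its mirror image, with hires and rejections exchanged. The region $s\le r\le2Ah$ contributes $O(nwh)=O(\rho)$.

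For the rest, fix $s$ and put

$$
r_i=\max(s,2Ah)\,(2A)^{i-1},\qquad d_i=\delta(s,r_i),
$$

for those $i\ge1$ with $r_i\le1-y$. The remaining integral over $r$ is at most $\log(2A)\sum_i\sigma^2/d_i$. Since $r_i\ge he^i$, inequality (7) gives $d_i\ge4w\sqrt i$. Split the indices into three groups.

1. Indices with $d_i>\eta\sigma^2$ contribute $O(\log(e/s))$, because there are only that many indices in all.
2. Other indices with $g(r_i)>A^{-i}\sigma^2/d_i$ contribute at most $\sum_iA^ig\big(s(2A)^{i-1}\big)$.
3. The remaining indices contribute $O(f(s))$, by Lemma 4 with $q=Q(y-s)$. The lemma applies because $q-d_i=Q(y+r_i)$ and $|q-b|\le d_i\le\eta\sigma^2$.

Integrate over $s$. The three groups give $O(1)$, $\sum_iA^i(2A)^{1-i}\int g=2A\int g$, and $O(\int f)$. So $S_n(y,\beta)\lesssim\rho$ by (6). Lemma 3 also gives $nD_y(\beta)\lesssim\rho$. ∎

## 4 Online Linear Programming Problem

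### 4.1 Model

You now hold an inventory $B\in\mathbb R_+^m$ and sell $J$ products. Product $i$ consumes the nonzero bundle $a_i\in\mathbb R_+^m$. In each of $n$ independent periods, a customer requests product $i$ with probability $p_i$, where $\sum_ip_i\le1$. The customer's valuation is drawn from an arbitrary distribution $\mu_i$ on $[0,1]$. You must accept or reject at once, without exceeding your inventory. Regret is measured against the offline linear program.

To measure the difficulty of product $i$ alone, I place its valuations between two fixed ones. Let $\tilde\mu_i$ be the law of a variable that equals $(1+u)/3$, with $u\sim\mu_i$, with probability $p_i/3$; equals $1$ with probability $1/3$; and equals $0$ otherwise.

**Theorem 2.** *With known distributions, for every $n$ and $B$, some policy has expected regret at most*

$$
C\Big(1+\max_iR_n(\tilde\mu_i)\Big),
$$

*where $C$ depends only on the bundles $a_1,\dots,a_J$.*

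Theorem 1 makes this bound explicit. Suppose every $\mu_i$ satisfies the condition of Corollary 2(b), which $\tilde\mu_i$ then inherits. The network's regret is $O(1)$ if $\alpha<1$ and $O(\log^2n)$ if $\alpha=1$. This contains the finite-type bound and the bound of Jiang et al. (2022), and it allows infinitely many gaps.

Each $R_n(\tilde\mu_i)$ is itself the regret of a network, with one resource and three products. So these small networks are the worst case. A particular network can be easier, because one product can cover another's gaps.

**Theorem 3.** *There is a family $\{\mu_\theta:\theta\in[1/4,1/2]\}$ of distributions on $[0,1]$ with the following two properties.*

*(a) With $\theta$ known, the regret is bounded: $\sup_{\theta,n}R_n(\mu_\theta)<\infty$.*

*(b) For all large $n$ and $k=\lfloor n/2\rfloor$, every policy that knows the family but not $\theta$ has expected regret at least $c\log n/\log\log n$ for some $\theta$.*

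### 4.2 Upper Bound with Known Distribution

I prove Theorem 2 by running a version of Algorithm 1 for every product. Each product waits between two prices and later commits to one of them. A small linear program keeps the commitments consistent with a single vector of resource prices. In this section, constants depend on the bundles, and $\rho=1+\max_iR_n(\tilde\mu_i)$.

**Product losses.** Let $P_0$ be the reciprocal of the smallest positive entry of any bundle, and let $P=2+P_0\max_i\|a_i\|_1$. Resource prices $y$ will lie in $[0,P_0]^m$, so product prices $a_i\cdot y$ lie in $[0,P-2]$.

With $Q_i(v)=p_i\mu_i(v,\infty)$, define, for $z\in(-1,P)$,

$$
D^i_z(q)=\int_{-1}^z(q-Q_i(v))^+dv+\int_z^P(Q_i(v)-q)^+dv.
$$

For $q\in[0,p_i]$, this is the expected loss per period at price $z$ from accepting the best product-$i$ requests at rate $q$. Write $\bar q$ for the point of $[0,p_i]$ nearest to $q$. Then $D_z^i(\bar q)\le D_z^i(q)$ for all $z$, and

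$$
|q-\bar q|\le D_z^i(q)\qquad\text{for }z\in[0,P-1].\tag{8}
$$

Fix a large constant $K$, to be chosen below, and drop the index $i$ when it is clear. Let $M_t(z)$ and $o_t(z)$ be the minimum and the minimizer of $o\mapsto\mathrm E\,D_z(o+KZ/\sqrt t)$, and let $O_t(z)=\sum_{s\le t}o_s(z)$. The first-order condition shows that $o_t(z)$ decreases in $z$ and is bounded by a constant for $z\in[0,P-1]$.

**Price grids.** Consider the piecewise linear map that sends the levels $-1,0,1,P$ to $0,\frac13,\frac23,1$. Together with $q\mapsto(1+q)/3$, it turns $D^i$ into the loss function of $\tilde\mu_i$, up to constant factors. So Proposition 2 and Lemma 1 give, for each $q\in[0,p_i]$, a price $z$ with

$$
nD_z(q)+\sum_{t\le n}M_t(z)\lesssim\rho.\tag{9}
$$

Prices close to $P$ satisfy (9) with $q=0$, and prices close to $-1$ satisfy it with $q=p_i$, because $S_n(y,\beta)\to0$ as $y\to0$ or $1$.

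List a price close to $P$, then the prices for $q=0,p_i/n,\dots,p_i$, and then a price close to $-1$. Since $D_z$ is Lipschitz, consecutive entries satisfy (9) with a common rate. Sort the list to get the product's *grid*, and call the interval between adjacent grid points a *cell*.

Each cell $[l,h]$ lies between two consecutive entries of the unsorted list. By convexity in $z$, it has a rate $c\in[0,p_i]$ with $nD_l(c)+nD_h(c)\lesssim\rho$.

Perturb the grid points slightly, which preserves these bounds. We can thus assume that whenever some of the hyperplanes $\{a_i\cdot y=z\}$ (with $z$ in grid $i$), $\{y_j=0\}$, and $\{y_j=P_0\}$ have a common point, their normals are linearly independent.

A cell's *waiting rate* $c_t$ is the point of $[o_t(h),o_t(l)]$ nearest to $c$. Let $W_t=\sum_{s\le t}c_s$, so that $O_t(h)\le W_t\le O_t(l)$. I claim that

$$
\sum_t\big(D_l(c_t)+D_h(c_t)\big)\lesssim\rho.\tag{10}
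$$

Periods with $c_t=c$ are covered already. If $c_t=o_t(l)<c$, then $D_l(c_t)\le M_t(l)$ by Jensen's inequality. Also $D_h(c_t)\le D_l(c_t)+D_h(c)$, because $D_h-D_l$ increases in the rate. The case $c_t=o_t(h)>c$ is symmetric, so (9) gives (10).

**Starting cells.** Let $\Gamma_i$ be a continuous function with slope $-W_n$ on each cell of product $i$. It is convex, since at an interior grid point $z$ the number $O_n(z)$ separates the values of $W_n$ for the two adjacent cells.

Let $y^0$ minimize $B\cdot y+\sum_i\Gamma_i(a_i\cdot y)$ over $[0,P_0]^m$. The optimality conditions give $B=\sum_ik^ia_i+b$, where $-k^i\in\partial\Gamma_i(a_i\cdot y^0)$ and

$$
b_j>0\ \Rightarrow\ y_j=0,\qquad b_j<0\ \Rightarrow\ y_j=P_0\tag{11}
$$

at $y=y^0$. Give product $i$ the cell $[l_i,h_i]$ that contains $a_i\cdot y^0$. If this price is a grid point $z$, take the cell above it when $k^i\le O_n(z)$, and the cell below it otherwise. Let $W^i_t$ be the waiting path of this cell. Then $O_n(h_i)\le k^i\le O_n(l_i)$, and $\lambda_i=k^i-W_n^i$ satisfies

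$$
\lambda_i>0\ \Rightarrow\ a_i\cdot y=l_i,\qquad\lambda_i<0\ \Rightarrow\ a_i\cdot y=h_i\tag{12}
$$

at $y=y^0$. The waiting rates of these cells are bounded, since they lie between $c$ and $o_t(a_i\cdot y^0)$.

**The coordinating program.** When product $i$ *commits* to $z\in\{l_i,h_i\}$, replace $[l_i,h_i]$ by $\{z\}$ and replace its path $W_t^i$ by $O_t(z)$. For the current intervals, let

$$
\mathcal Y=\{y\in[0,P_0]^m:\ l_i\le a_i\cdot y\le h_i\text{ for all }i\}.
$$

Given $\xi\in\mathbb R^m$, minimize $\xi\cdot y$ over $\mathcal Y$. Duality writes $\xi=\sum_i\lambda_ia_i+b$, with (11) and (12) holding at every minimizer. The multipliers $\lambda(\xi)$ have three properties.

- They are unique, because the tight normals at a vertex of $\mathcal Y$ form a basis.
- They are Lipschitz in $\xi$, with a constant that depends only on the bundles. Indeed, on each vertex's normal cone they are given by the inverse of that basis.
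- If product $i$ is committed, adding $\theta a_i$ to $\xi$ adds $\theta$ to $\lambda_i$ and changes no other multiplier.

> **Algorithm 2**
>
> Start with book inventory $B_n=B$. For $t=n,\dots,1$:
> 1. Put $\xi_t=B_t-\sum_iW_t^ia_i$ and compute $\lambda=\lambda(\xi_t)$.
> 2. Commit each waiting product $i$ to $l_i$ if $W_t^i+\lambda_i>O_t(l_i)$, and to $h_i$ if $W_t^i+\lambda_i<O_t(h_i)$. Recompute $\xi_t$ and $\lambda$.
> 3. Set $\tau_t^i=c_t^i$ for a waiting product, and $\tau_t^i=o_t(z)+\lambda_i/t$ for a product committed to $z$.
> 4. *Approve* the best product-$i$ requests at rate $\bar\tau_t^i$. Accept an approved request if the real inventory permits.
> 5. Let $\nu_t$ be the approved bundle (zero if none) minus its conditional mean $\sum_i\bar\tau_t^ia_i$. Set $B_{t-1}=B_t-\sum_i\tau_t^ia_i-\nu_t$.

A commitment to $l_i$ requires $\lambda_i>0$, and a commitment to $h_i$ requires $\lambda_i<0$. By (12), the current minimizer already has the committed price. So $\mathcal Y$ stays nonempty, committed prices lie in $[0,P-2]$, and step 2 leaves every $W_t^i+\lambda_i$ unchanged.

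**Tracking errors.** Steps 3 and 5 give

$$
\xi_{t-1}=\xi_t-\nu_t-\sum_{i\text{ committed}}(\lambda_i/t)\,a_i .
$$

Write the resulting change in $\lambda_i$ as $\Delta_t^i-\lambda_i/t$ for a committed product, and as $\Delta_t^i$ for a waiting one. Consider a run of periods with no new commitment, starting from $\xi$. The third property of the multipliers gives $\sum\Delta_t=\lambda(\xi-\sum\nu_t)-\lambda(\xi)$, so $\|\sum\Delta_t\|\lesssim\|\sum\nu_t\|$.

There are at most $J$ commitments. Hence, on any block of periods, the partial sums of $\Delta_t$ are bounded by a constant times the largest partial sum of $\nu_t$ in that block. In particular, $\Delta_t=O(1)$. A waiting product therefore overshoots its plan by $O(1)$, so $\lambda_i=O(1)$ just after it commits.

From then on, $e_t=\lambda_i/t$ obeys $e_{t-1}=e_t+\Delta_t^i/(t-1)$. Summing by parts on the blocks $(2^jt,2^{j+1}t]$ gives

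$$
|e_t|\le\frac Ct+C'\sum_{j\ge0}\frac{V_j}{2^jt},
$$

where $V_j$ is the largest norm of a partial sum of $\nu$ in block $j$. The $\nu_t$ are bounded martingale differences, so $V_j$ has sub-Gaussian norm $O(\sqrt{2^jt})$. Thus the series has sub-Gaussian norm $O(1/\sqrt t)$.

Neither this last constant nor $C'$ depends on $K$. So we can choose $K$ large enough that $\Pr(|e_t|\ge a)\lesssim\exp(-ta^2/K^2)$, where $e_t=0$ before commitment. Each product has only two prices to which it can commit. Hence (3), (9), and (10) give

$$
\mathrm E\sum_{t,i}\ \max_zD_z^i(\tau_t^i)\lesssim\rho,\tag{13}
$$

where $z$ ranges over the interval of product $i$ in period $t$.

**Regret.** Run steps 1 and 2 once more at $t=0$, and let $y$ be a minimizer. All paths are now zero. Every $\lambda_i$ is $O(1)$: it equals $\Delta^i_1$ for a product that committed earlier, and it is zero or an overshoot otherwise. So $B_0=b+O(1)$, and (11) gives

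$$
y\cdot B_0+P_0\|B_0^-\|_1\lesssim1 .
$$

Let $\hat B$ be $B$ minus all approved bundles. Then $\hat B-B_0=\sum_{t,i}(\tau_t^i-\bar\tau_t^i)a_i$, which has expected norm $O(\rho)$ by (8) and (13).

By weak duality, the offline value exceeds the value of the approved requests by at most $y\cdot\hat B$ plus the total loss of the approval decisions at the prices $a_i\cdot y$. Each such price lies in all of its product's earlier intervals, and a loss is convex in the price. So each period's loss is at most the sum of the losses at the endpoints of the current interval, which are known before the customer arrives. By (13), the expected total loss is $O(\rho)$.

Finally, an approved request is refused for lack of resource $j$ only when the approved bundles, including its own, exceed the initial stock of $j$. Each such request needs at least $1/P_0$ of that resource, so there are at most $1+P_0\hat B_j^-$ of them. The expected regret is therefore at most

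$$
\mathrm E\big[y\cdot\hat B+P_0\|\hat B^-\|_1\big]+m+O(\rho)=O(\rho).
$$

This proves Theorem 2. ∎

### 4.3 Lower Bound with Unknown Distribution

I prove Theorem 3 by nesting hard cases at widely separated scales. A decision maker who knows $\theta$ pays a constant at one scale at most, whereas a learner pays one at every scale.

Let $d_0=1/4$ and $d_{j+1}=d_j/(100(j+1)^2)$. The generation-0 interval is $[0,1/4]$. Each generation-$j$ interval has length $d_j$. It has two children of length $d_{j+1}$, centered one sixth and five sixths of the way along it.

Put an atom of mass $ad_j$ at each of the two trisection points of every generation-$j$ interval, with $a$ chosen to make the total mass one. A generation-$j$ interval then carries mass $O(d_j)$. Translate this measure by $\theta$ to get $\kappa_\theta$, and let $\mu_\theta$ be the law of $\kappa_\theta(U,\infty)$ for uniform $U$.

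These distributions differ only in their masses at $0$ and $1$, each of which is at least $1/4$. Hence

$$
\mathrm{KL}(\mu_\theta\,\|\,\mu_{\theta'})\le8(\theta-\theta')^2.\tag{14}
$$

*Proof of (a).* Fix $\beta$, and put $x=\beta-\theta$ and $y=G(\beta)$. Since $\Psi_n(\beta)\le\mathcal E(y)$, it suffices by Theorem 1 to bound $\mathcal E(y)$.

Almost every pair of levels $v<y<v'$ corresponds, through $Q$, to two atoms on opposite sides of $x$. The distance between these atoms is $\mu(v,v']$. Classify the pairs by the last interval $I$ that contains both atoms. This interval contains $x$. If it has generation $j$, the atoms are at least $d_j/7$ apart.

For two sets of levels on opposite sides of $y$, with Lebesgue measures at most $s$ and $r\ge s$, we have $\iint dv\,dv'/(v'-v)\lesssim s\log(er/s)$.

Suppose $x$ lies in a child of $I$. Then one of the two atoms lies in that child, because all other atoms of $I$ are on the same side of it. These pairs contribute

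$$
O\big((d_{j+1}/d_j)\log(d_j/d_{j+1})\big),
$$

which is summable in $j$. Otherwise $I$ is the last interval that contains $x$, and its pairs contribute $O(1)$. ∎

*Proof of (b).* Choose nested intervals $I_0\supset I_1\supset\cdots$ by independent fair left-right choices. Let $x$ be their common point and set $\theta=1/2-x$.

Let $H$ be the $k$th highest valuation. The offline value is $kH+\sum_t(u_t-H)^+$, so the regret is at least $\sum_t\ell_t(H)$.

Fix $j$ with $d_j\ge n^{-1/4}$. Call an applicant *$j$-marginal* if their rank minus $\theta$ lies in the middle third of $I_j$. This has probability $d_j/3$. All such applicants share one valuation $v_j$, which is determined by $I_j$.

Except with probability $2e^{-c\sqrt n}$, the $k$th smallest rank is within $d_j/7$ of $1/2$. In that case $H\ge v_j+ad_j$ if $I_{j+1}$ is the left child, and $H\le v_j-ad_j$ if it is the right child. So hiring a $j$-marginal applicant in the first case, or rejecting one in the second, is an error that costs at least $ad_j$.

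Condition on all left-right choices except the one that selects $I_{j+1}$. The two possible values of $\theta$ differ by at most $d_j$. Consider any of the first $t_j=\lceil1/(16d_j^2)\rceil$ applicants. By (14) and Pinsker's inequality, the two laws of the preceding valuations are within total variation distance $1/2$. So if this applicant is $j$-marginal, the policy errs with probability at least $1/4$.

The expected loss on $j$-marginal applicants is therefore at least

$$
t_j\Big(\frac{d_j}{12}-2e^{-c\sqrt n}\Big)ad_j\gtrsim1
$$

for large $n$. No applicant is marginal for two generations, so these losses add. Since $\log(1/d_j)\lesssim(j+1)\log(j+2)$, there are $\Omega(\log n/\log\log n)$ admissible generations. Some $\theta$ does at least as badly as the average. ∎

## 5 Conclusion

Why does this integral govern the regret? Take two valuation levels $v<y<v'$, separated by probability $\delta$. While many periods remain, the applicants between them absorb your hiring fluctuations. This stops working when about $\sigma^2/\delta^2$ periods are left, at which point the fluctuation is about $\sigma^2/\delta$ hires. You must then cross one of the two levels, and you would rather cross the one nearer to $y$.

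Each doubling of the farther level's distance requires you to cross it a constant factor less often. That takes one more reserve of size $\sigma^2/\delta$, which you usually spend by crossing the nearer level. The factor $1/(v'-v)$ counts these doublings, and Lemma 4 shows that the reserves cannot be shared.

Three questions remain open. Theorem 1 maximizes over budgets and over horizons up to $n$, so it does not give the order of each individual $R(n,k)$. Theorem 2 identifies the worst network, but it does not give the exact order for a specific network or cover infinitely many bundles. And Theorem 3 shows that learning can cost a factor of $\log n/\log\log n$, but I have not shown that this is the largest possible factor.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $R(n,k)$, $R_n(\mu)$ | optimal regret; its maximum over budgets and horizons up to $n$ |
| $Q$, $G$, $\kappa$ | tail function; its inverse; the image of Lebesgue measure under $Q$ |
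| $X(q)$, $Y(q)$ | hires with rank above $q$; rejections with rank below $q$ |
| $\sigma^2$, $w$ | $\beta(1-\beta)$; $\sigma/\sqrt n$ |
| $D_y(q)$ | expected loss of rate $q$ at price $y$ |
| $M_y$, $o_y$ | cost and location of the best planned rate |
| $\mathcal E$, $S_n$, $\Psi_n$ | regret integral; its truncation; the formula of Theorem 1 |

## Appendix of Proofs

*Proof of Lemma 1.* For $0<s\le y$ and $0<r\le1-y$, put

$$
a(s)=Q(y-s)-Q(y),\qquad b(r)=Q(y)-Q(y+r).
$$

Let $\delta(s,r)=a(s)+b(r)$ and $\Lambda(s,r)=1+|\log(r/s)|$. Then

$$
D_y(Q(y)+x)=\int(x-a(s))^+ds+\int(-x-b(r))^+dr .
$$

I will show that

$$
M_y(\varepsilon)\lesssim\iint_{\delta\le6\varepsilon\sqrt\Lambda}\frac{\varepsilon\,ds\,dr}{(s+r)\sqrt\Lambda}.\tag{15}
$$

This implies the lemma. With $\varepsilon=K\sigma/\sqrt t$, a pair $(s,r)$ is in the domain only when $t\le36K^2\sigma^2\Lambda/\delta^2$. Summing $\varepsilon/\sqrt\Lambda$ over such $t\le n$ gives at most

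$$
\min\{2K\sigma\sqrt n,\ 12K^2\sigma^2/\delta\}\lesssim K^2\sigma^2/(\delta+w).
$$

To prove (15), call a pair *close* if $\delta\le4\varepsilon\sqrt\Lambda$. Let $z(s)$ be the supremum of $\sqrt\Lambda$ over close pairs $(s,r)$ with $r\ge s$, or zero if there is none. Define $\tilde z(r)$ symmetrically. Let $h$ be the supremum of $\min(s,r)$ over close pairs. It is positive, since $\Lambda\to\infty$ as $s\to0$. A close pair stays close when its smaller coordinate shrinks, so

$$
h\le\int z+\int\tilde z.
$$

For $r>h$, let $\omega(r)=2\varepsilon\sqrt{1+\log(r/h)}$. If $h<s\le r$, then $(s',r)$ is not close for any $s'\in(h,s]$. Letting $s'\downarrow h$ gives $\delta(s,r)\ge2\omega(r)\ge\omega(s)+\omega(r)$. The case $h<r\le s$ is symmetric. So there is an $x$ with

$$
x+b(r)\ge\omega(r)\ \text{ for all }r>h,\qquad a(s)-x\ge\omega(s)\ \text{ for all }s>h.
$$

Take the $x$ nearest to zero, and assume by symmetry that $x\ge0$. I bound $\mathrm E\,D_y(Q(y)+x+\varepsilon Z)$ level by level.

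- A level $r>h$ costs at most $\mathrm E(\varepsilon Z-\omega(r))^+\le\varepsilon(h/r)^2$. The same holds for a level $s>h$.
- A level $r<h$ costs at most $\varepsilon$.
- A level $s<h$ costs at most $\varepsilon+(x-a(s))^+$. If $x>0$, then $x-a(s)=\sup_{r>h}\{\omega(r)-\delta(s,r)\}$. Since $\omega(r)\le2\varepsilon\sqrt{\Lambda(s,r)}$, any positive term comes from a close pair and is at most $2\varepsilon z(s)$.

Hence $M_y(\varepsilon)\lesssim\varepsilon\big(h+\int z\big)\lesssim\varepsilon\big(\int z+\int\tilde z\big)$.

Finally, let $(s,r)$ be close, with $r\ge s$ and $L=\Lambda(s,r)$. Every $r'\in[re^{-L/2},r]$ satisfies

$$
L/2\le\Lambda(s,r')\le2L,\qquad s+r'\le3r',\qquad\delta(s,r')\le6\varepsilon\sqrt{\Lambda(s,r')}.
$$

These values of $r'$ contribute $\gtrsim\varepsilon\sqrt L$ to the integral over $r$ in (15). So the right side of (15) is $\gtrsim\varepsilon\int z$, and likewise $\gtrsim\varepsilon\int\tilde z$. ∎

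*Proof of Corollary 1.* Write $V(y)=\mu[0,y)\,\mu(y,1]$. Given $\beta$, the price $y=G(\beta)$ lies in the support and satisfies $\mu(y,1]\le\beta\le\mu[y,1]$. Thus $V(y)\le\sigma^2\le V(y)+\mu\{y\}$. Since $\mu\{y\}\mathcal E(y)\le\log2$, we get

$$
\Psi_n(\beta)\le\sigma^2\mathcal E(y)\le V(y)\mathcal E(y)+1.
$$

Conversely, suppose $\Psi_n\le\Psi$ for all $n$. For all but countably many $\beta$, the price $y=G(\beta)$ is the only zero of $y\mapsto D_y(\beta)$. The minimizers in the definition of $\Psi_n(\beta)$ then converge to $y$, and Fatou's lemma gives $V(y)\mathcal E(y)\le\sigma^2\mathcal E(y)\le\Psi$.

These prices have full $\mu$-measure, so they are dense in the support. Both $V$ and $\mathcal E$ are lower semicontinuous, so the bound holds on the whole support. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* (a) There is a $y_0\in(0,1)$ at which $Q$ has a finite nonzero derivative. Put $\beta=Q(y_0)$. For all $v$ and $y$, we have $|Q(v)-\beta|\lesssim|v-y_0|$ and $D_y(\beta)\gtrsim(y-y_0)^2$.

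If $|y-y_0|>n^{-1/4}$, then $nD_y(\beta)\gtrsim\sqrt n$. Otherwise $\mu(v,v']+w\lesssim v'-v$ for all $v<y<v'$ with $v'-v\ge n^{-1/4}$. In that case $S_n(y,\beta)\gtrsim\int_{n^{-1/4}}^cdh/h\gtrsim\log n$ for large $n$.

(b) Take $y=G(\beta)$, so that $\mu(y-s,y+r]\gtrsim\min(s,r)^\alpha$. Integrating out the larger of $s$ and $r$ gives

$$
\Psi_n(\beta)\le S_n(y,\beta)\lesssim\int_0^1\frac{\log(e/s)}{s^\alpha+n^{-1/2}}\,ds .
$$

This is $O(1)$ if $\alpha<1$ and $O(\log^2n)$ if $\alpha=1$. Both parts now follow from Theorem 1. ∎
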